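\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\newcommand\Bset{\mathcal{B}}
\newcommand\bigbox{\mathcal{R}}
\newcommand\flip{\operatorname{flip}}
\newcommand\vol{\operatorname{vol}}
\newcommand\wopt{w^{\mathrm{opt}}}
\newcommand\pmax{p_{\max}}

\title{Non-Harmonic Periodic Scheduling\\ and Box Packing of Least Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Hanen and Hanz\'alek proved that strictly periodic scheduling with harmonic periods is equivalent to a ruled 2D packing problem. In their model, time is cut into rows whose length $w$ divides every period, and no job crosses the end of a row. We keep this model and remove the harmonic assumption. Scheduling is then equivalent to ruled box packing in dimension $d+1$, where $d$ is an invariant of the periods that can be computed in polynomial time. For every set of at least two periods, no representation by boxes that preserves collisions and volumes has smaller dimension. In particular, two dimensions suffice only for harmonic periods. For the minimization of $w$, we give a $(1+o(1))d$-approximation and, when $d=1$, a polynomial time approximation scheme. Unless P${}={}$NP, there is no such scheme for $d=2$.
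\end{abstract}

\section{Introduction}

The control units of a car run tasks and send messages at fixed rates, often according to a table computed offline. These rates need not be harmonic. A standard engine control benchmark~\cite{kramer} uses periods of $1$, $2$, $5$, $10$, $20$, $50$, $100$, $200$ and $1000$ milliseconds, and $20$ does not divide $50$. The equivalence between periodic scheduling and ruled 2D packing, due to Hanen and Hanz\'alek~\cite{hh}, does not apply to such a set.

We extend that equivalence to arbitrary periods and determine the dimension it requires. As in~\cite{hh}, every period is a multiple of a row length $w$, and each occurrence of a job lies within one row. The latter condition loses no generality when some job has period $w$; otherwise it is a restriction. We attach to the periods an integer $d$, equal to $1$ exactly in the harmonic case and to $2$ in the example above. In this model we prove the following.
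\begin{itemize}
\item Feasible schedules are in bijection with ruled packings of boxes in dimension $d+1$. The bijection is computable in polynomial time (Theorem~\ref{th:equiv}).
\item For every set of at least two periods, $d+1$ is the least dimension of a representation by boxes, ruled or not, that preserves collisions and volumes (Theorem~\ref{th:dim}).
\item One can compute a schedule whose row length exceeds the mean load of a row by at most $(1+o(1))d$ times the largest processing time, as $d\to\infty$. No coefficient below $d$ is possible (Theorem~\ref{th:additive}).
\item For $d=1$ and any number of periods, minimizing $w$ admits a polynomial time approximation scheme, or PTAS (Theorem~\ref{th:ptas}). For $d=2$ it admits none, unless P${}={}$NP (Theorem~\ref{th:hard}).
\end{itemize}

\section{State of the art}

Non-preemptive strictly periodic scheduling on one machine is strongly NP-hard, even for harmonic periods~\cite{cai,korst}. With arbitrary periods it is NP-hard for unit processing times~\cite{barnoy}, by a reduction from graph coloring in which the number of primes grows with the graph. Eisenbrand et al.~\cite{eisenbrand} studied the minimization of the number of machines. For harmonic periods they gave a tight $2$-approximation, and asymptotic schemes when the number of periods is constant.

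The link with 2D packing was established by Lukasiewycz et al.~\cite{luk} for powers of two, and by Hanen and Hanz\'alek~\cite{hh} for all harmonic sets; see also Grus et al.~\cite{grus}. Using a result of Coffman, Garey and Johnson~\cite{cgj}, the paper~\cite{hh} obtains a row length of at most $\wopt+\pmax$, hence a $2$-approximation. To our knowledge this was the best guarantee for general harmonic instances. Recently Hanen, Grus, Hanz\'alek and Lenstra~\cite{hghl} called this objective the periodic makespan. They minimized it in polynomial time when the processing times are harmonic too, and suggested approximation algorithms as further work.

In the theory of covering systems, Berger, Felzenbaum and Fraenkel~\cite{bff} represented residue classes by boxes, with one axis for each prime. Our construction starts from their idea, but lets different primes share an axis and needs no factoring. The last step of our lower bound is the argument of Roberts~\cite{roberts} on the boxicity of complete multipartite graphs. Aligned boxes also arise from multichannel prefix codes, and Yin et al.~\cite{yin} gave an efficient algorithm for two channels. In our terms it covers unit jobs with $w=1$ and periods built from two primes.

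\section{Box packing and the 1 machine general case}

\subsection{Problem definition}

Let $\Bset=\{B_1<\dots<B_r\}$ be any set of positive integers, with least common multiple $H>1$. There are $n$ jobs $J_1,\dots,J_n$. Job $J_i$ has processing time $p_i>0$ and period $\beta_iw$, where $\beta_i\in\Bset$. In algorithmic statements the $p_i$ are integers, the jobs are listed one by one, and numbers are written in binary.

\emph{Row} $y$ is the time interval $[yw,(y+1)w)$. A \emph{schedule} gives each job a first starting time $s_i=u_i+v_iw$, with
\begin{equation}
v_i\in\{0,\dots,\beta_i-1\},\qquad 0\le u_i\le w-p_i. \label{eq:row}
\end{equation}
The job then occupies the part $[u_i,u_i+p_i)$ of every row $y\equiv v_i\pmod{\beta_i}$. Two jobs \emph{collide} if they occupy a common instant. A schedule without collisions is \emph{feasible}.

The inequality $u_i+p_i\le w$ is the standing assumption of~\cite{hh}. If some job has period $w$, we may shift time so that this job starts at $0$, and the inequality then follows from feasibility.

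\begin{lemma}\label{lem:collision}
Jobs $J_i$ and $J_j$ collide if and only if
\[
[u_i,u_i+p_i)\cap[u_j,u_j+p_j)\neq\emptyset
\quad\text{and}\quad
v_i\equiv v_j\pmod{\gcd(\beta_i,\beta_j)}.
\]
\end{lemma}
\begin{proof}
By the Chinese remainder theorem, the congruence holds exactly when the two jobs use a common row.
\end{proof}

For an integer $q$, let $S(q)=\{B\in\Bset: q\mid B\}$. We define $d=d(\Bset)$ as the largest number of sets, pairwise incomparable under inclusion, in the family
\begin{equation}
\{S(q): q>1\text{ is a prime power dividing }H\}. \label{eq:family}
\end{equation}

\begin{lemma}\label{lem:d}
The number $d$ is at most the number of distinct prime factors of $H$. Moreover, $d=1$ if and only if $\Bset$ is harmonic, that is, $B_1\mid B_2\mid\dots\mid B_r$.
\end{lemma}
\begin{proof}
Powers of one prime give nested sets, which proves the first claim. If $\Bset$ is harmonic, each set in~(\ref{eq:family}) has the form $\{B_k,\dots,B_r\}$, so $d=1$. Otherwise, take $B,B'\in\Bset$ neither of which divides the other. Some prime power divides $B$ but not $B'$, and another divides $B'$ but not $B$. Their sets are incomparable.
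\end{proof}

\subsection{Digits, chains and flip transformation}

A \emph{coprime base} is a set of pairwise coprime integers $c>1$ such that every $B\in\Bset$ is a product of powers of them. The prime factors of $H$ form one. A coprime base can be found in polynomial time by gcd computations~\cite{bds}. We fix any such base.

Let $Q$ be the set of powers $q=c^e$ that divide $H$, with $c$ in the base and $e\ge1$. Then $|Q|\le\log_2H$. Suppose that a prime $\pi$ has exponent $a\ge 1$ in $c$. Then $S(\pi^f)=S(c^{\lceil f/a\rceil})$ for all $f\ge1$. Hence $\{S(q):q\in Q\}$ is exactly the family~(\ref{eq:family}).

To $q=c^e$ we attach the \emph{radix} $b(q)=c$ and, for each integer $v\ge0$, the \emph{digit}
\[
[v]_q=\lfloor v/c^{e-1}\rfloor \bmod c .
\]
Let $Q(B)=\{q\in Q:q\mid B\}$. For $B\in\Bset$, the product of the radices in $Q(B)$ is $B$.

\begin{lemma}\label{lem:digits}
Let $B,B'\in\Bset$. The map $v\mapsto([v]_q)_{q\in Q(B)}$ is a bijection from $\{0,\dots,B-1\}$ onto $\prod_{q\in Q(B)}\{0,\dots,b(q)-1\}$. Moreover, $v\equiv v'\pmod{\gcd(B,B')}$ if and only if $[v]_q=[v']_q$ for all $q\in Q(B)\cap Q(B')$.
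\end{lemma}
\begin{proof}
A residue modulo $c^e$ is given by its $e$ lowest digits in base $c$. Apply the Chinese remainder theorem to $B$ and to $\gcd(B,B')$. Both are products of powers of base elements, and $Q(\gcd(B,B'))=Q(B)\cap Q(B')$.
\end{proof}

Write $q\preceq q'$ when $S(q)\supseteq S(q')$. Dilworth's theorem~\cite{dilworth} says that a finite partial order can be partitioned into as many chains as its largest antichain has elements. Such a partition is found by bipartite matching~\cite{fulkerson}. Applying this to the family~(\ref{eq:family}), we split $Q$ in polynomial time into $d$ \emph{chains}
\[
Q_t:\quad q_{t,1}\preceq q_{t,2}\preceq\cdots\qquad(t=1,\dots,d).
\]
Let $b_{t,j}=b(q_{t,j})$, and let $H_t$ be the product of the radices in $Q_t$.

By the definition of $\preceq$, for $B\in\Bset$ the set $Q(B)\cap Q_t$ is a prefix $q_{t,1},\dots,q_{t,k}$ of $Q_t$, possibly empty. For this $k$ we set
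\begin{equation}
h_t(B)=\frac{H_t}{b_{t,1}\cdots b_{t,k}},\qquad
\flip_t(v,B)=\sum_{j=1}^{k}[v]_{q_{t,j}}\,\frac{H_t}{b_{t,1}\cdots b_{t,j}} .
\end{equation}
As in the flip of~\cite{hh}, the digits shared by the most periods become the most significant ones. We have
\begin{equation}
\prod_{t=1}^dH_t=H,\qquad \prod_{t=1}^dh_t(B)=H/B. \label{eq:volume}
\end{equation}
Let $I_t(v,B)$ be the interval $[\flip_t(v,B),\flip_t(v,B)+h_t(B))$.

\begin{lemma}\label{lem:flip}
Let $B,B'\in\Bset$.
\begin{enumerate}
\item The map $v\mapsto(\flip_1(v,B),\dots,\flip_d(v,B))$ is a bijection from $\{0,\dots,B-1\}$ onto the set of vectors $(y_1,\dots,y_d)$ in which each $y_t$ is a multiple of $h_t(B)$ in $[0,H_t)$.
\item We have $v\equiv v'\pmod{\gcd(B,B')}$ if and only if $I_t(v,B)$ meets $I_t(v',B')$ for every $t$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write the integers of $[0,H_t)$ in the mixed radix system $(b_{t,1},b_{t,2},\dots)$, most significant digit first. The multiples of $h_t(B)$ are those whose digits outside the prefix $Q(B)\cap Q_t$ are zero. These prefixes partition $Q(B)$, so Lemma~\ref{lem:digits} gives the first claim.

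The integers in $I_t(v,B)$ are those whose digits on this prefix equal the digits of $v$. Hence $I_t(v,B)$ meets $I_t(v',B')$ exactly when $v$ and $v'$ have the same digits on $Q(B)\cap Q(B')\cap Q_t$. Lemma~\ref{lem:digits} now gives the second claim.
\end{proof}

\subsection{Ruled box packing definition}

A \emph{box} is a nonempty product of bounded intervals of the form $[a,a')$. The container is
\[
\bigbox=[0,w)\times[0,H_1)\times\dots\times[0,H_d).
\]
Job $J_i$ is represented by a box $R_i$ of \emph{length} $p_i$ and \emph{heights} $h_1(\beta_i),\dots,h_d(\beta_i)$. A \emph{ruled packing} places these boxes in $\bigbox$, without overlap or rotation, so that the lowest corner $(x_i,y_{i,1},\dots,y_{i,d})$ of each $R_i$ satisfies
\begin{equation}
h_t(\beta_i)\mid y_{i,t}\qquad(t=1,\dots,d). \label{eq:ruled}
\end{equation}
On each axis $t$ the heights form a harmonic set of divisors of $H_t$. For $d=1$ this is exactly the packing problem of~\cite{hh}.

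For the periods of the introduction we may take the chains $(2,4,8)$ and $(5,25,125)$. The container then has size $w\times8\times125$. A job of period $20w$ has size $p_i\times2\times25$, and $v_i=13$ is flipped to $(4,75)$.

\subsection{Equivalence of scheduling and packing}

\begin{theorem}\label{th:equiv}
For every set $\Bset$, the relations
\begin{equation}
x_i=u_i,\qquad y_{i,t}=\flip_t(v_i,\beta_i)\quad(t=1,\dots,d) \label{eq:map}
\end{equation}
define a bijection between feasible schedules satisfying~(\ref{eq:row}) and ruled packings in dimension $d+1$. The packing instance, the bijection and its inverse are computable in polynomial time.
\end{theorem}
\begin{proof}
By the first part of Lemma~\ref{lem:flip}, the relations~(\ref{eq:map}) map the starting times allowed by~(\ref{eq:row}) bijectively onto the positions of $R_i$ in $\bigbox$ allowed by~(\ref{eq:ruled}). Two boxes meet exactly when their projections meet on every axis. By the second part of Lemma~\ref{lem:flip} and by Lemma~\ref{lem:collision}, $R_i$ meets $R_j$ exactly when $J_i$ and $J_j$ collide.

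The base and the chains are computed in polynomial time. The map extracts digits, and its inverse extracts digits and applies Chinese remaindering.
\end{proof}

\subsection{Minimality of the dimension}

We now compare Theorem~\ref{th:equiv} with all other ways of drawing jobs as boxes. Fix $\Bset$ and $w$. A \emph{placement} is a job, with any $\beta\in\Bset$ and any processing time $p\in(0,w]$, together with a starting time satisfying~(\ref{eq:row}). A \emph{box model} of dimension $D$ consists of a box $\bigbox\subset\mathbb{R}^D$ and a box $R(z)\subseteq\bigbox$ for each placement $z$, such that:
\begin{itemize}
\item[(M1)] $R(z)$ meets $R(z')$ if and only if $z$ and $z'$ collide;
\item[(M2)] $\vol R(z)/\vol\bigbox=p/(\beta w)$, the fraction of time that $z$ uses.
\end{itemize}
No alignment is required, and the shape of a box may depend on the starting time. We say that an axis \emph{separates} two boxes if their projections on it are disjoint.

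\begin{lemma}\label{lem:sep}
If each of the boxes $X_1,X_2$ meets each of the boxes $Y_1,Y_2$, then no axis separates both $X_1$ from $X_2$ and $Y_1$ from $Y_2$.
\end{lemma}
\begin{proof}
Suppose that the projection of $X_1$ lies to the left of that of $X_2$. The projections of $Y_1$ and $Y_2$ then both contain the left endpoint of the projection of $X_2$.
\end{proof}

The next lemma will produce boxes for the greatest common divisors of the periods, even though these divisors need not be periods.

\begin{lemma}\label{lem:cross}
Let a nonempty set $Z\subset\mathbb{R}^D$ have two finite partitions into boxes, $(X_i)$ and $(Y_j)$. If every $X_i$ meets every $Y_j$, then $Z$ is a box.
\end{lemma}
\begin{proof}
Let $A$ be the set of axes that separate some two of the $X_i$. Write any box $X$ as $X'\times X''$, where $X'$ is its projection on the axes of $A$ and $X''$ its projection on the others. The $X_i'$ are pairwise disjoint. By Lemma~\ref{lem:sep}, no axis of $A$ separates two of the $Y_j$, so the $Y_j''$ are pairwise disjoint.

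Fix $i$, $j$ and $z'\in X_i'\cap Y_j'$. For any $z''\in Y_j''$, the point $(z',z'')$ lies in $Y_j$, hence in some $X_k$. Since $z'\in X_i'\cap X_k'$, we have $k=i$. Thus $Y_j''\subseteq X_i''$. Symmetrically $X_i'\subseteq Y_j'$, and therefore
\[
X_i\cap Y_j=X_i'\times Y_j''.
\]
The union over $i$, with $j=1$, gives $Y_1'=\bigcup_iX_i'$. The union over $j$, with $i=1$, gives $X_1''=\bigcup_jY_j''$. The union over both gives $Z=Y_1'\times X_1''$.
\end{proof}

\begin{theorem}\label{th:dim}
If $|\Bset|\ge2$, the least dimension of a box model is $d(\Bset)+1$. In particular, a two-dimensional box model exists if and only if $\Bset$ is harmonic.
\end{theorem}
\begin{proof}
The map~(\ref{eq:map}) satisfies (M1) by the proof of Theorem~\ref{th:equiv}, and (M2) by~(\ref{eq:volume}). The last sentence of the theorem follows from the first by Lemma~\ref{lem:d}. It remains to show that any box model has dimension $D\ge d+1$. We only use placements that fill a whole row, its first half or its second half.

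\emph{Cylinders.} Add to $Q$ a symbol $*$ of radix $2$, whose digit selects a half of the row. Let
\[
\Omega=\prod_{q\in Q\cup\{*\}}\{0,\dots,b(q)-1\}.
\]
For $F\subseteq Q\cup\{*\}$, an \emph{$F$-cylinder} is a subset of $\Omega$ obtained by fixing the coordinates in $F$. Let $\mathcal F$ consist of the sets $Q(B)$ and $Q(B)\cup\{*\}$ for $B\in\Bset$. By Lemmas~\ref{lem:collision} and~\ref{lem:digits}, our placements correspond to the $F$-cylinders with $F\in\mathcal F$, and two placements collide exactly when their cylinders meet. Write $R(C)$ for the box of the placement with cylinder $C$.

\emph{A map from $\bigbox$ onto $\Omega$.} Fix $F\in\mathcal F$. The boxes of the $F$-cylinders are disjoint by (M1), and their volumes sum to $\vol\bigbox$ by (M2). The part of $\bigbox$ that they miss is a finite union of half-open boxes and has volume zero, so it is empty. Thus they partition $\bigbox$.

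Finitely many cylinders that meet pairwise have a common point, and the same holds for boxes. For $x\in\bigbox$, consider the cylinders whose boxes contain $x$, one for each $F\in\mathcal F$. They meet pairwise by (M1), so they have a common point $f(x)$. This point is unique, because the members of $\mathcal F$ cover $Q\cup\{*\}$. Since distinct $F$-cylinders are disjoint, we get
\[
R(C)=f^{-1}(C)\qquad\text{for every $F$-cylinder $C$ with $F\in\mathcal F$.}
\]
The map $f$ is onto. Indeed, for $\omega\in\Omega$, the boxes of the cylinders through $\omega$ meet pairwise, and $f$ sends any common point of these boxes to $\omega$.

\emph{Intersections.} Call a set $F\subseteq Q\cup\{*\}$ \emph{rectangular} if $f^{-1}(C)$ is a box for every $F$-cylinder $C$. All members of $\mathcal F$ are rectangular. Let $F$ and $F'$ be rectangular, and let $C$ be an $(F\cap F')$-cylinder. Then $C$ is partitioned into $F$-cylinders and also into $F'$-cylinders, and each part of the first kind meets each part of the second. As $f$ is onto, Lemma~\ref{lem:cross} applies to $f^{-1}(C)$. Hence $F\cap F'$ is rectangular.

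\emph{Counting axes.} Choose $q_1,\dots,q_d\in Q$ whose sets $S(q_t)$ are pairwise incomparable and different from $\Bset$. The last condition is automatic if $d\ge2$. It can be met if $d=1$ because $|\Bset|\ge2$. Put $q_0=*$. For any distinct $s,t\in\{0,\dots,d\}$, some member of $\mathcal F$ contains $q_s$ but not $q_t$. Let $F_s$ be the intersection of all members of $\mathcal F$ that contain $q_s$. It is rectangular, and it contains no $q_t$ with $t\ne s$.

For $e\in\{0,1\}$, let $C_s^e$ be the $F_s$-cylinder in which coordinate $q_s$ equals $e$ and the other coordinates of $F_s$ equal $0$. For $s\neq t$, the cylinders $C_s^e$ and $C_t^{e'}$ both prescribe zeros on $F_s\cap F_t$, so they meet. The sets $f^{-1}(C_s^0)$, $f^{-1}(C_s^1)$ therefore form $d+1$ pairs of disjoint boxes, and any two boxes from different pairs meet. Each pair is separated by some axis. By Lemma~\ref{lem:sep} these axes are distinct, so $D\ge d+1$.
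\end{proof}

The condition $u_i+p_i\le w$ cannot simply be dropped. Take period $w$, processing time $w/2$, and the $2m$ starting times $jw/(2m)$ with $0\le j<2m$. Two of these jobs collide unless their starting times differ by $w/2$. By Lemma~\ref{lem:sep}, (M1) would then require $D\ge m$ for every $m$.

\subsection{Approximation for arbitrary periods}

We now fix the $p_i$ and the $\beta_i$, and look for the least row length $\wopt$ that admits a feasible schedule. The collision condition of Lemma~\ref{lem:collision} does not involve $w$. So this amounts to minimizing $\max_i(u_i+p_i)$, the periodic makespan of~\cite{hghl}.

The \emph{load} of a row is the total processing time of the jobs that use it. The mean load is $U=\sum_ip_i/\beta_i$. With $\pmax=\max_ip_i$, we have
\begin{equation}
\wopt\ge\max(U,\pmax). \label{eq:lb}
\end{equation}

The next lemma is the shelf bound of~\cite{cgj}, in the ruled form used in~\cite{hh}. We include a proof because we need the comparison with the area.

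\begin{lemma}\label{lem:shelf}
Consider rectangles of lengths $p_i\le\pmax$, whose heights $h_i$ belong to a harmonic set of divisors of $\bar h$. They can be stacked in polynomial time into shelves of height $\bar h$, each rectangle at a multiple of its own height, so that the total length of the shelves is at most $\sum_ip_ih_i/\bar h+\pmax$. Here a shelf is as long as its longest rectangle.
\end{lemma}
\begin{proof}
Take the rectangles by nonincreasing length. Put each one in the first shelf with enough free height, and open a new shelf if there is none.

Suppose that a rectangle of height $h$ opens shelf $m+1$. Let $g_1,\dots,g_k$ be the nonzero free heights of the earlier shelves, in order. Let $a_j$ be the least height in the shelf of $g_j$, and let $a_{k+1}=h$. Then $a_j$ divides $g_j$, and $g_j<a_{j+1}$ by the first fit rule. So $a_j$ divides $a_{j+1}$, and $g_j\le a_{j+1}-a_j$. Hence $\sum_jg_j<h$, and the rectangles taken so far have total height more than $m\bar h$.

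It follows that at most $1+\sum_{i:\,p_i>x}h_i/\bar h$ shelves are longer than $x$. Integrating over $0\le x<\pmax$ gives the bound. Finally, stack each shelf by nonincreasing height. Each height then divides all the heights below it.
\end{proof}

We shall apply this lemma along each axis in turn. To control the waste, we first adjust the chains. Let $\pi_1=2,\pi_2=3,\dots$ be the primes.

\begin{lemma}\label{lem:first}
The $d$ chains can be chosen in polynomial time so that $b_{t,1}\ge\pi_t$ for all $t$.
\end{lemma}
\begin{proof}
A \emph{run} is a maximal block of consecutive elements of a chain that have the same radix. Suppose that two chains begin with runs of the same radix $c$, and that these runs end with $q$ and $q'$. Powers of $c$ are comparable, so we may assume $q\preceq q'$. Move the run of $q$ into the run of $q'$, and sort the merged run by $\preceq$. All its elements are $\preceq q'$, so we again have a partition into chains. No chain becomes empty, since fewer than $d$ chains cannot cover $Q$.

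Each move reduces the number of runs. After fewer than $|Q|$ moves the first radices are distinct, hence pairwise coprime. Number the chains by increasing first radix. Then $b_{1,1},\dots,b_{t,1}$ supply $t$ distinct primes that are at most $b_{t,1}$.
\end{proof}

\begin{theorem}\label{th:additive}
A feasible schedule with $w\le U+\gamma(d)\pmax$ can be computed in polynomial time, where
\[
\gamma(d)=\sum_{t=1}^d\ \prod_{s=t+1}^d\Bigl(1+\frac2{\pi_s}\Bigr).
\]
In particular, $w\le(1+\gamma(d))\wopt$. We have $\gamma(1)=1$, $\gamma(2)=8/3$, and $\gamma(d)=(1+o(1))d$ as $d\to\infty$. In the bound $U+\gamma(d)\pmax$, the coefficient $\gamma(d)$ cannot be replaced by a number less than $d$.
\end{theorem}
\begin{proof}
Choose the chains as in Lemma~\ref{lem:first}, and start from the boxes $R_i$. By~(\ref{eq:volume}), their total volume is $UH$. We perform stages $t=1,\dots,d$. Before stage $t$, every box has length at most $\pmax$ and full height $H_s$ on each axis $s<t$.

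In stage $t$, group the boxes by their heights $(h_{t+1},\dots,h_d)$. Apply Lemma~\ref{lem:shelf} to each nonempty group along axis $t$, with $\bar h=H_t$. Replace each shelf by one box, which has the length of the shelf, full height on the axes $1,\dots,t$, and the heights of the group on the other axes. The number of boxes does not grow.

The volume of a group grows by at most $\pmax H\prod_{s>t}h_s/H_s$. The possible values of $h_s/H_s$ sum to at most
\[
1+\frac1{b_{s,1}}+\frac1{b_{s,1}b_{s,2}}+\dots\le1+\frac2{\pi_s}.
\]
So stage $t$ adds at most $\pmax H\prod_{s>t}(1+2/\pi_s)$ to the total volume.

After stage $d$, all heights are full. Placed end to end, the boxes have total length equal to their volume divided by $H$, which is at most $U+\gamma(d)\pmax$. The coordinate $y_{i,t}$ of an original box is set in stage $t$ only. At that stage, the box containing $R_i$ has height $h_t(\beta_i)$ on axis $t$, so~(\ref{eq:ruled}) holds. Theorem~\ref{th:equiv} gives the schedule, and~(\ref{eq:lb}) gives the ratio.

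Clearly $\gamma(d)\ge d$. Fix $0<\eta<1$. Since $\pi_s/s\to\infty$, there is an $s_0$ with $2/\pi_s\le\eta/s$ for $s>s_0$. For $t\ge s_0$, the $t$-th term of $\gamma(d)$ is at most $(d/t)^\eta$. The earlier terms sum to $O_\eta(d^\eta)$. Hence $\gamma(d)\le d/(1-\eta)+O_\eta(d^\eta)$, and $\gamma(d)/d\to1$.

Finally, take $d$ unit jobs whose $\beta_i$ are distinct large primes. Then $d(\Bset)=d$. Any two of the jobs share a row, so $\wopt=d$, while $U$ is arbitrarily small.
\end{proof}

\subsection{Approximation scheme for harmonic periods}

In this subsection $\Bset$ is harmonic. An \emph{assignment} is a choice of the $v_i$. It is known that an assignment whose loads are at most $w$ extends to a feasible schedule; this is the canonical form of~\cite{grus}. To see it, number the jobs by nondecreasing period, and let $u_i$ be the total processing time of the jobs $J_j$ with $j<i$ and $v_j\equiv v_i\pmod{\beta_j}$. The jobs of each row then run consecutively in this order. It therefore suffices to minimize the largest load.

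There may be exponentially many rows. After the flip, however, each job covers one interval of $[0,H)$. A load function, or a difference of two load functions, is then a step function with at most two breakpoints per job. We can thus list its values, with a row attaining each, in polynomial time.

\begin{lemma}\label{lem:dp}
Let $\Bset$ be harmonic, and let the $p_i$ and $W$ be positive integers. One can find an assignment with all loads at most $W$, or decide that none exists, in time $(n+1)^{O(W)}$ times a polynomial in the input size.
\end{lemma}
\begin{proof}
Assign the jobs by nondecreasing period, and put $\beta_0=1$. After $i$ jobs, the load of a row depends only on its residue modulo $\beta_i$. For $0\le\ell\le W$, let $m_\ell$ be the number of residues with load $\ell$. Initially $m_0=1$ and the other entries are zero.

To assign $J_{i+1}$, we choose $\ell\le W-p_{i+1}$ with $m_\ell\ge1$. All entries are multiplied by $\beta_{i+1}/\beta_i$. Then $m_\ell$ decreases by one and $m_{\ell+p_{i+1}}$ increases by one. The new vector does not depend on which residue of load $\ell$ is used.

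Define the \emph{state} after $i$ jobs as the vector of the numbers $\min(m_\ell,n-i)$. For $i<n$, it determines the allowed choices of $\ell$. Together with $\ell$ it also determines the next state, because an entry that is at least $n-i$ is still at least $n-i-1$ after the step. There are at most $(n+1)^{W+1}$ states for each $i$. Dynamic programming finds an allowed sequence of $n$ choices if one exists. We then follow this sequence, and give each job any residue with the chosen load.
\end{proof}

For a set $A$ of jobs, let $U_k(A)$ be the sum of $p_i/\beta_i$ over the jobs of $A$ with $\beta_i\le B_k$. Given an assignment of $A$, let $L_A(y)$ be the load that it puts on row $y$. The error in the next lemma does not grow with the number of periods.

\begin{lemma}\label{lem:exchange}
Let $A$ and $A'$ be sets of jobs over the harmonic set $\Bset$, and let $\delta,\eta\ge0$. Suppose that all processing times in $A'$ are at most $\delta$, and that $U_k(A')\le U_k(A)+\eta$ for all $k$. From any assignment of $A$ one can compute in polynomial time an assignment of $A'$ such that
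\[
L_{A'}(y)\le L_A(y)+\eta+\delta\qquad\text{for every row }y.
\]
\end{lemma}
\begin{proof}
Assign the jobs of $A'$ by nondecreasing period. Suppose that the next one has period $B_kw$. Let $L'$ be the load of the jobs of $A'$ already assigned, and let $L^k$ be the load of the jobs of $A$ with $\beta_i\le B_k$. The function $L'-L^k$ has period $B_k$, and its mean is at most $U_k(A')-U_k(A)\le\eta$. Give the job a residue at which this function is least.

On the rows of that residue, the new load is at most $L^k+\eta+\delta\le L_A+\eta+\delta$. The other rows do not change.
\end{proof}

\begin{theorem}\label{th:ptas}
Let $\Bset$ be harmonic, of any size, and let $0<\varepsilon\le1$. A feasible schedule with $w\le(1+\varepsilon)\wopt$ can be computed in time $(n+1)^{O(1/\varepsilon^2)}$ times a polynomial in the input size.
\end{theorem}
\begin{proof}
We round as is customary for identical machines~\cite{hs,aawy}. Put $\lambda=\max(U,\pmax)$. By~(\ref{eq:lb}) and Theorem~\ref{th:additive}, $\lambda\le\wopt\le2\lambda$. Let $K=\lceil5/\varepsilon\rceil$ and $\delta=\lambda/K$.

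Round each $p_i>\delta$ up to a multiple of $\delta/K$. This multiplies it by at most $1+1/K$. Let $A$ be the set of the remaining jobs, and let $P_k$ be the total processing time of the jobs of $A$ with period $B_kw$. Replace $A$ by a set $G$ that has, for each $k$, exactly $\lfloor P_k/\delta\rfloor$ jobs of period $B_kw$ and processing time $\delta$. Then $|G|\le|A|$. Since $\sum_k1/B_k\le2$, we also have
\[
U_k(G)\le U_k(A)\le U_k(G)+2\delta\qquad(k=1,\dots,r).
\]

Start from an optimal assignment, and use Lemma~\ref{lem:exchange} with $\eta=0$ to replace $A$ by $G$. This shows that the rounded instance has optimum at most $(1+1/K)\wopt+\delta$. In units of $\delta/K$, its processing times are integers and its optimum is at most $2K^2+3K$. We solve it exactly with Lemma~\ref{lem:dp}, trying each $W$ up to this value.

Now use Lemma~\ref{lem:exchange} with $\eta=2\delta$ to replace $G$ by $A$, and undo the rounding. Every load is at most
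\[
(1+1/K)\wopt+4\delta\le(1+5/K)\wopt\le(1+\varepsilon)\wopt. \qedhere
\]
\end{proof}

\subsection{Hardness for two primes}

With one more axis, neither Lemma~\ref{lem:dp} nor Theorem~\ref{th:ptas} remains true, unless P${}={}$NP.

\begin{theorem}\label{th:hard}
Fix two distinct primes. Consider the instances in which the $\beta_i$ have no other prime factor, $d=2$, and the processing times are integers at most $61$. It is NP-hard to distinguish those with $\wopt\le110$ from those with $\wopt\ge111$. Hence these instances admit no PTAS unless P${}={}$NP.
\end{theorem}
\begin{proof}
We reduce from graph $3$-coloring, which is NP-complete~\cite{gjs}. Let the graph have vertices $1,\dots,N$. Let $\rho_1,\rho_2\ge3$ be the two primes, where $2$ is replaced by $4$ if it occurs.

For $t\in\{1,2\}$ and $1\le k\le N$, create the following jobs \emph{of axis $t$ and level $k$}, all with $\beta=\rho_t^k$:
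\begin{itemize}
\item four \emph{color jobs}, with processing times $11,12,13,14$;
\item $\rho_t-3$ \emph{blockers} with processing time $55$, and one more if $k=N$.
\end{itemize}
For each ordered pair $(k,\ell)$ of vertices, create four \emph{test jobs} with $\beta=\rho_1^k\rho_2^\ell$. Their processing times are
\[
\begin{array}{ll}
60,60,60,56&\text{if }k=\ell,\\
61,61,56,56&\text{if $k$ and $\ell$ are adjacent},\\
56,56,56,56&\text{otherwise}.
\end{array}
\]
The instance has $O(N^2)$ jobs, and each $\beta_i$ has $O(N)$ bits. By Lemma~\ref{lem:d}, $d=2$.

We apply Theorem~\ref{th:equiv} with the base $\{\rho_1,\rho_2\}$, taking the powers of $\rho_t$ as chain $t$. Scale the axes $1$ and $2$ to $[0,1)$. A \emph{level $k$ interval} of axis $t$ has the form $[j\rho_t^{-k},(j+1)\rho_t^{-k})$ with $j$ an integer. The \emph{footprint} of a job is the projection of its box on these two axes. For a test job $(k,\ell)$, it is the product of a level $k$ interval and a level $\ell$ interval. For a job of axis $t$, it is a strip, which we identify with its interval on axis $t$. The load of a point is the total processing time of the jobs whose footprints contain it. In a packing it is at most $w$.

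\emph{The tests.} Four color jobs can be split into two pairs in three ways. The pairs have total processing times $25-\alpha$ and $25+\alpha$, where $\alpha$ is $0$, $1$ or $2$. We call $\alpha$ the color of the split. Suppose that two intervals of axis $1$ carry a split of color $\alpha$, and that two intervals of axis $2$ carry a split of color $\alpha'$. Out of a length of $110$, the four products of these intervals have free lengths
\begin{equation}
60+(\alpha+\alpha')\ \ge\ 60+|\alpha-\alpha'|\ \ge\ 60-|\alpha-\alpha'|\ \ge\ 60-(\alpha+\alpha'). \label{eq:room}
\end{equation}
All four are at least $56$. With one test job on each product, the first list above fits exactly when $\alpha=\alpha'$. The second fits exactly when $\alpha\neq\alpha'$, and the third always fits.

\emph{From a coloring to a packing with $w=110$.} On each axis, choose nested intervals $I_0\supset I_1\supset\dots\supset I_N$, where $I_k$ has level $k$. The set $I_{k-1}\setminus I_k$ consists of $\rho_t-1$ intervals of level $k$. Put a blocker on $\rho_t-3$ of them. On the other two put the color jobs of level $k$, split according to the color of vertex $k$. Put the last blocker on $I_N$.

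Push the jobs of axis $1$ against $x=0$ and those of axis $2$ against $x=110$. The former lie in $x<55$ and the latter in $x\ge55$. By~(\ref{eq:room}), the test jobs $(k,\ell)$ fit between them, on the four products of the intervals carrying color jobs of levels $k$ and $\ell$.

\emph{From a packing with $w<111$ to a coloring.} Loads are integers, so they are at most $110$. Each axis has a blocker, and this blocker crosses every strip of the other axis. Hence a blocker meets no other blocker and no color job of its own axis. Let $E_t$ be the part of axis $t$ that its blockers leave free, and put
\[
\mu_t(k)=2\sum_{j=1}^k\rho_t^{-j}.
\]
Since $(\rho_t-1)\sum_{j=1}^N\rho_t^{-j}+\rho_t^{-N}=1$, the measure of $E_t$ is $\mu_t(N)$.

Let $E_t(k)$ be the union of the level $k$ intervals contained in $E_t$. These sets increase from $E_t(0)=\emptyset$ to $E_t(N)=E_t$. Both $\mu_t(k)$ and the measure $|E_t(k)|$ are multiples of $\rho_t^{-k}$. Also $\mu_t(N)<\mu_t(k)+\rho_t^{-k}$, because $\rho_t\ge3$. Therefore
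\begin{equation}
|E_t(k)|\le\mu_t(k). \label{eq:measure}
\end{equation}

Test jobs have processing time at least $56$, so their footprints are disjoint and avoid the blockers. Those with indices $k'\le k$ and $\ell'\le\ell$ thus lie in $E_1(k)\times E_2(\ell)$. Their total area is $\mu_1(k)\mu_2(\ell)$. So equality holds in~(\ref{eq:measure}), and these footprints tile $E_1(k)\times E_2(\ell)$.

It follows that $E_t(k)\setminus E_t(k-1)$ consists of two level $k$ intervals, which we call the \emph{slots} of level $k$. The sets $E_1(k-1)\times E_2(\ell)$ and $E_1(k)\times E_2(\ell-1)$ are tiled by test jobs with indices other than $(k,\ell)$. Hence the four test jobs $(k,\ell)$ occupy the four products of a level $k$ slot of axis $1$ and a level $\ell$ slot of axis $2$.

Next, the color jobs of axis $t$ and level at most $k$ lie in $E_t(k)$. The measures of their intervals sum to $2\mu_t(k)$, so they cover $E_t(k)$ twice on average. In particular, each axis has a point of $E_t$ covered by at least two color jobs. If three color jobs covered a point of either axis, some point of $E_1\times E_2$ would carry five color jobs and a test job. Its load would be at least $5\cdot11+56=111$.

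So for every $k$, the color jobs of level at most $k$ cover each point of $E_t(k)$ exactly twice. Each slot of level $k$ therefore carries two color jobs of level $k$, and no other color job. This defines a color $\alpha_t(k)$. By~(\ref{eq:room}), $\alpha_1(k)=\alpha_2(k)$ for all $k$, and $\alpha_1(k)\ne\alpha_2(\ell)$ whenever $k$ and $\ell$ are adjacent. Thus $\alpha_1$ is a proper $3$-coloring.
\end{proof}

\subsection{Parallel machine case}

Suppose that there are $m$ identical machines with a common row length, and that each job runs on one machine and satisfies~(\ref{eq:row}). For harmonic periods, this case is reduced to one machine in~\cite{hghl} by multiplying the periods by $m$. The same reduction works for every $\Bset$.

Indeed, if $J_i$ runs on machine $a_i\in\{0,\dots,m-1\}$, put $v_i'=a_i+mv_i$. Then $v_i'\equiv v_j'$ modulo $m\gcd(\beta_i,\beta_j)$ if and only if $a_i=a_j$ and $v_i\equiv v_j$ modulo $\gcd(\beta_i,\beta_j)$. Multiplying by $m$ can only add the whole period set to the family~(\ref{eq:family}), so $d$ does not change. Theorems~\ref{th:equiv} and~\ref{th:ptas} therefore hold with $m$ as part of the input, and Theorem~\ref{th:additive} gives $w\le U/m+\gamma(d)\pmax$.

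\section{Conclusion}

When jobs stay within rows, periodic scheduling is a ruled box packing problem for every set of periods. For two or more periods, the least dimension that preserves collisions and volumes is $d+1$, so the harmonic sets are exactly those with a planar model. The minimization of the row length has a PTAS for $d=1$, has none for $d=2$ unless P${}={}$NP, and has a constant factor approximation for every fixed $d$. The best ratio for $d=2$ remains open: assuming P${}\neq{}$NP, our results place it between $111/110$ and $11/3$.

\end{document}
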